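# Limits of the Bregman iteration for Poisson data: sharp rates in total variation denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bregman iteration is used in image restoration to obtain a good reconstruction from an overestimated regularization parameter. We show that for Poisson data at low counts it can fail to do so, however it is stopped. The setting is denoising with the Kullback–Leibler divergence and Total Variation on a periodic grid of side $N$, in dimension one or, with anisotropic Total Variation, in dimension two. We construct piecewise constant objects for which, with probability tending to one, the tuned variational solution reduces the squared error of the data by a factor $N^{1/2-o(1)}$, while every iterate after the first, for every value of the parameter, is asymptotically no more accurate than the data. On a class of objects with bounded intensity and bounded variation, the worst-case mean squared error of these iterates, optimally stopped, is $N^{-1/2}$ up to logarithms. The variational solution attains $N^{-2/3}$ up to logarithms on the same class, and the iteration attains this rate too when the object is bounded away from zero.

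**Keywords.** Bregman iteration, Poisson noise, Total Variation, Regularization parameter, Lower bounds.

## 1. Introduction

An object $x^*\in\mathbb R^n_+$ is observed through independent Poisson counts $g_i$ with means $x^*_i$. A standard estimate of $x^*$ [2] is a solution of

$$\min_{x\ge 0}\ f_0(x)+\beta\,TV(x),\qquad f_0(x)=\sum_i\Big(g_i\log\frac{g_i}{x_i}+x_i-g_i\Big),\tag{1}$$

where $f_0$ is the generalized Kullback–Leibler (KL) divergence and $TV$ is the discrete Total Variation. This estimate loses contrast, and $\beta$ is hard to choose. The Bregman iteration, introduced for imaging by Osher et al. [3] and applied to Poisson data by Brune et al. [4], addresses both difficulties. It solves (1) repeatedly, each time replacing $TV$ by its Bregman distance from the previous iterate.

Benfenati and Ruggiero [1] developed an inexact version of this procedure. Their main practical conclusion is that an overestimate of $\beta$ suffices. In their experiments, the best iterate computed with ten or twenty times the optimal parameter is about as accurate, in Euclidean norm, as the optimally tuned solution of (1). Their analysis controls the data fidelity and the Bregman distance from the object. It is natural to ask whether it can be extended to a guarantee of this comparable accuracy.

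Related results point to a positive answer. For a least squares fidelity, the iteration satisfies error estimates analogous to those of the variational method [5, 6]. In linear regression, early stopped gradient descent is within a constant factor of ridge regression on each instance [7]. Early stopped mirror descent inherits risk bounds of constrained least squares [8], and matching upper bounds for iterative and explicit regularization hold in generalized linear models [9]. None of these comparisons covers the Euclidean error in (1), and we know of no earlier statistical lower bound for the Bregman iteration applied to this model.

This work shows that the answer for (1) is negative and determines the size of the loss. There are objects which (1) denoises by a factor of almost $\sqrt N$, where $N$ is the side of the grid, and which no later iterate denoises at all. Over objects of bounded intensity and variation, the later iterates have the worst-case rate $N^{-1/2}$, whereas (1) achieves $N^{-2/3}$, both up to logarithms. For comparison, in the one-dimensional Gaussian model $N^{-2/3}$ is the minimax rate over Total Variation balls and $N^{-1/2}$ is the rate of the best linear filter [10, 11].

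The cause is an asymmetry of the KL divergence. In one step a subgradient can rise very quickly at a pixel that has received a photon, but it can fall by at most $1/\beta$. Hence a dark hole of width $w$ needs on the order of $\beta/w$ iterations to open. By then the iteration has restored the contrast of every isolated photon in the faint parts of the image, while (1) damps these photons by a factor of order $\beta$.

The exact restoration of a single well separated feature is known for least squares ([3], [14], [1, Appendix B]). We also use the level set description of Total Variation problems [12, 13] and, in section 4.2, an averaging device from the theory of maximum likelihood estimation [15].

Our results concern denoising without background, with periodic boundary conditions. In dimension one our $TV$ is that of [1]. In dimension two it is the anisotropic version, whereas [1] uses the isotropic one. We analyze the exact iteration. Since exact iterates pass the inner stopping test of [1] for all tolerances, the lower bounds also limit any guarantee for the inexact scheme. We do not claim that every inexact run fails.

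Section 2 states the results and describes the level sets of the iterates. Section 3 constructs the objects and proves the lower bounds. Section 4 proves the upper bounds for objects of bounded variation.

## 2. The iterative procedure and its level sets

We first fix the notation and state the two main propositions. We then derive some deterministic properties of the iterates.

### 2.1. The problem and the main results

Let $d\in\{1,2\}$, $G=(\mathbb Z/N\mathbb Z)^d$ and $n=N^d$. We set $TV(x)=\sum|x_i-x_j|$, summed over the edges between neighboring pixels. For $F\subseteq G$ and $v\in\mathbb R^G$ we write $v(F)=\sum_{i\in F}v_i$, and $P(F)=TV(1_F)$ is the number of boundary edges of $F$.

A *line* is a row or a column of $G$; for $d=1$ the only line is $G$, regarded as a row. A *cube* of side $r<N$ is a product of $d$ arcs of $r$ pixels, and its *segments* are its nonempty intersections with lines. A pixel is *lit* if $g_i>0$. The norm $\|\cdot\|$ is Euclidean. The letters $C,c$ denote positive constants, absolute unless stated otherwise, and $N$ is always sufficiently large. As in [1], the constraint $x\ge0$ is included in $f_0$.

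**Definition 1** *A Bregman sequence with parameter $\beta>0$ is a sequence $(x^{(k)},p^{(k)})_{k\ge1}$ such that, with $p^{(0)}=0$,*

$$p^{(k)}\in\partial TV(x^{(k)}),\qquad \beta\,(p^{(k-1)}-p^{(k)})\in\partial f_0(x^{(k)}).$$

*We put $t_k=k/\beta$ and $S_k=\{i: x^{(k)}_i>0\}$.*

These are the optimality conditions of the subproblems, and $x^{(1)}$ solves (1). The sequence need not be unique; all our statements hold for every choice. The set $S_k$ contains all lit pixels and, with $0/0=0$,

$$\beta\,(p^{(k)}_i-p^{(k-1)}_i)\ \ge\ \frac{g_i}{x^{(k)}_i}-1,\quad\text{with equality for } i\in S_k.\tag{2}$$

We use one known estimate, obtained by summing inequality (9) of [1, Proposition 1] and using the monotonicity of $f_0(x^{(k)})$:

$$f_0(x^{(k)})\le f_0(z)+TV(z)/t_k\qquad\text{for all } z\ge0.\tag{3}$$

**Proposition 1** *There are objects $x^*\in\mathbb R^G_+$ with three gray levels, and parameters $\beta_*$, both depending on $N$, such that for every $\varepsilon>0$ the following hold with probability tending to one as $N\to\infty$.*

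*(a) For $\beta=\beta_*$,*
$$\|x^{(1)}-x^*\|^2\le \frac{\log^5N}{\sqrt N}\,\|g-x^*\|^2 .$$

*(b) Simultaneously for all $\beta>0$ and $k\ge2$, and also for $k=1$ when $\beta\ge2\sqrt N$,*
$$\|x^{(k)}-x^*\|^2\ge(1-\varepsilon)\,\|g-x^*\|^2 .$$

By (3) with $z=g$, the iterates converge to $g$. The factor $1-\varepsilon$ in (b) therefore cannot be replaced by a constant larger than one. Since (b) is simultaneous in $\beta$ and $k$, it covers every stopping rule, including rules that know $x^*$.

The second result concerns the class

$$\mathcal B_N=\{x\in[0,1]^G:\ TV(x)\le N^{d-1}\},$$

the discrete analogue of a Total Variation ball on the unit torus. Let $\beta_0=(N\log^2N)^{1/3}$ and $\mathrm{MSE}_k=\|x^{(k)}-x^*\|^2/n$.

**Proposition 2** *For every $x^*\in\mathcal B_N$, statements (a)–(c) hold with probability at least $1-2N^{-3}$.*

*(a) For $\beta=\beta_0$, we have $\mathrm{MSE}_1\le C(\log N/N)^{2/3}$.*

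*(b) For every $\beta\ge2\sqrt N$ and $k=\lceil\beta/\sqrt N\rceil$, we have $\mathrm{MSE}_k\le CN^{-1/2}\log^3N$.*

*(c) Suppose that $x^*\ge\kappa>0$ and $N\ge N_\kappa$. For every $\beta\ge\beta_0$ and $k=\lceil\beta/\beta_0\rceil$, we have $\mathrm{MSE}_k\le C_\kappa(\log N/N)^{2/3}$.*

*The exponent in (b) is optimal:*

*(d) There are $x^*\in\mathcal B_N$ such that, with probability tending to one, $\mathrm{MSE}_k\ge cN^{-1/2}$ for all $\beta>0$ and $k\ge2$, and also for $k=1$ when $\beta\ge2\sqrt N$.*

### 2.2. Level sets of the iterates

**Lemma 1** *Every Bregman sequence has the following properties.*

*(a) $p^{(k)}(F)\le P(F)$ for all $F\subseteq G$, with equality for $F=\{x^{(k)}>s\}$, $s\ge0$.*

*(b) $S_k\subseteq S_{k-1}$ for $k\ge2$.*

*(c) $p^{(k)}_i\ge-t_k$ for all $i$, with equality at the unlit pixels of $S_k$.*

*(d) If $T$ is the set where $x^{(k)}$ is maximal, then $\max x^{(k)}\le g(T)/|T|\le\max g$.*

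Proof.

(a) Since $TV$ is positively homogeneous, $\langle p^{(k)},z\rangle\le TV(z)$ for all $z$, with equality at $x^{(k)}$. By the coarea formula, the function $s\mapsto (P-p^{(k)})(\{x^{(k)}>s\})$ has integral zero on $[0,\infty)$. It is a nonnegative right-continuous step function, so it vanishes.

(b) The set $Z=S_k\setminus S_{k-1}$ has no lit pixels. By (2), $p^{(k)}=p^{(k-1)}-1/\beta$ on $Z$. By (a),
$$P(S_k\cup S_{k-1})\ge P(S_{k-1})+p^{(k-1)}(Z),\qquad P(S_k\cap S_{k-1})\ge P(S_k)-p^{(k)}(Z).$$
Adding these inequalities and using the submodularity of $P$ gives $0\ge|Z|/\beta$.

(c) Sum (2) over the first $k$ steps. By (b), all these relations are equalities on $S_k$.

(d) We may assume that the maximum is positive. Then (a) and (2) give
$$0\le\beta\,(p^{(k)}-p^{(k-1)})(T)=g(T)/\max x^{(k)}-|T|.\qquad\square$$

**Lemma 2** *Let $E=\{x^{(k)}>s\}$ with $s\ge0$.*

*(a) For every $Q\subseteq G$, we have $P(E)\le P(E\cup Q)+t_k|Q\setminus E|$. In particular, at most $P(Q)+t_k|Q|$ boundary edges of $E$ have both ends in $Q$.*

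*(b) If a cube $Q$ of side $r>2d/t_k$ has no lit pixels, then $x^{(k)}=0$ on $Q$.*

*(c) A connected component $U$ of $S_k$ with $j$ lit pixels satisfies $P(U)+t_k(|U|-j)\le2dj$.*

*(d) If $k\ge2$ and $\{i\}$ is a component of $S_{k-1}$, then $x^{(k)}_i=g_i$.*

*(e) If $k=1$ and $s>0$, then $E$ minimizes $\Phi_s(F)=\beta sP(F)+s|F|-g(F)$ over $F\subseteq G$.*

Proof.

(a) By Lemma 1,
$$P(E)=p^{(k)}(E\cup Q)-p^{(k)}(Q\setminus E)\le P(E\cup Q)+t_k|Q\setminus E|.$$
Passing from $E$ to $E\cup Q$ removes all boundary edges inside $Q$ and creates at most $P(Q)$ new ones. This gives the second claim.

(b) Lemma 1 gives $P(S_k\setminus Q)\ge P(S_k)+t_k|S_k\cap Q|$. On the other hand, deleting a segment of $Q$ from $S_k$ can increase the number of boundary edges on its line only if the whole segment lies in $S_k$, and then by at most two. Thus $P(S_k\setminus Q)\le P(S_k)+(2d/r)|S_k\cap Q|$. It follows that $S_k\cap Q$ is empty.

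(c) Both $P$ and $p^{(k)}$ are additive over the components of $S_k$, so Lemma 1(a) gives $P(U)=p^{(k)}(U)$. A lit pixel contributes at most $P(\{i\})=2d$ to this sum, and an unlit one contributes $-t_k$.

(d) By (c), the pixel $i$ is lit. By Lemma 1(b), $\{i\}$ is then also a component of $S_k$. Hence $p^{(k)}_i=p^{(k-1)}_i=2d$, and (2) gives the claim.

(e) By (2), $\beta s\,p^{(1)}_i\le g_i-s$ on $E$, and the reverse inequality holds outside $E$. Insert these bounds in
$$P(F)\ge p^{(1)}(F)=P(E)+p^{(1)}(F\setminus E)-p^{(1)}(E\setminus F).\qquad\square$$

**Remark.** If $\{i\}$ is a component of $S_1$, then $x^{(1)}_i=g_i/(1+2d\beta)$, while $x^{(k)}_i=g_i$ for all $k\ge2$. A single further step undoes the damping of an isolated photon.

### 2.3. A bound on the noise

Let $\xi=g-x^*$ and $K=12\log N$. An *interval* is an arc of a row, possibly the whole row. We denote by $\mathcal G$ the event

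$$|\xi(I)|\le\sqrt{Kx^*(I)}+K\quad\text{for all intervals } I.$$

A Poisson variable $Y$ with mean $\mu$ satisfies $|Y-\mu|\le\sqrt{2\mu u}+u/3$ with probability at least $1-2e^{-u}$ [16, Chapter 2]. There are at most $N^3$ intervals. Taking $u=6\log N$ shows that $\mathcal G$ has probability at least $1-2N^{-3}$.

On $\mathcal G$, a disjoint union $F$ of $\nu$ intervals satisfies

$$|\xi(F)|\le(\theta+K)\,\nu+\frac{K}{4\theta}\,x^*(F)\qquad\text{for all }\theta>0.\tag{4}$$

A maximal interval of $F$ either has two boundary edges or is a whole row. For any $F$ we can therefore take

$$\nu\le P(F)/2+|F|/N,\tag{5}$$

and the last term can be dropped if $F$ contains no row. If $x^*\le1$ and $K\le\theta\le\sqrt N$, then (4) and (5) give $|\xi(F)|\le\theta P(F)+(K/\theta)|F|$. Integrating over the level sets of the positive and negative parts of $h\in\mathbb R^G$, we obtain under the same conditions

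$$|\langle\xi,h\rangle|\le\theta\,TV(h)+\frac K\theta\,\|h\|_1.\tag{6}$$

## 3. Lower bounds for Poisson data

The objects in this section combine bright frames, which cannot be recovered early, with faint patches, whose noise is reproduced late.

### 3.1. The test objects

Let $w$ be a positive integer and $q=\lfloor N/(27w)\rfloor$. We place in $G$ an array of $q^d$ disjoint cubes of side $27w$, called cells.

- In each of $J=q^{d-1}$ cells we center a *frame*, that is, a cube of side $3w$ without its central cube of side $w$, the *hole*. We set $x^*=A$ on the frames.
- In each of the other $J(q-1)$ cells we center a *patch*, that is, a cube of side $w$. We set $x^*=\lambda$ on the patches.

Elsewhere $x^*=0$. The expected number of counts in the patches is

$$M=\lambda(q-1)Jw^d .$$

With $\ell=\log N$, we use two choices of the parameters.

| | $w$ | $A$ | $\lambda$ | $\lambda(q-1)$ | $M$ |
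|---|---|---|---|---|---|
| Object I | $\lfloor\sqrt N/\ell^2\rfloor$ | $\ell^2$ | $1/(\ell w)$ | $\sim\ell^3/27$ | $\asymp\ell N^{d-1/2}$ |
| Object II | $\lfloor\sqrt N\rfloor$ | $1/20$ | $1/(200w)$ | $\sim1/5400$ | $\asymp N^{d-1/2}$ |

In both cases $\lambda w\le1/200$. Since $TV(x^*)\le(16A+4\lambda(q-1))Jw^{d-1}$ and $Jw^{d-1}\le N^{d-1}$, Object II belongs to $\mathcal B_N$.

### 3.2. Behavior of the iterates after the first

**Lemma 3** *For any data, if $t_k\le2/(3w)$, then $\|x^{(k)}-x^*\|^2\ge A^2Jw^d/16$.*

Proof. Let $E=\{x^{(k)}>A/2\}$ and fix a frame. Call a pixel *wrong* if it lies in the frame and outside $E$, or in the hole and inside $E$. The error at a wrong pixel is at least $A/2$. It suffices to show that there are at least $w^d/4$ wrong pixels.

Suppose that there are fewer. The frame consists of $w$ concentric layers, and one of them has fewer than $w^{d-1}/4$ wrong pixels. Let $Q$ be the cube enclosed by this layer. Each segment of $Q$ has two outer neighbors on its line. They lie in the layer, and each pixel of the layer is an outer neighbor of at most one segment.

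Consider a segment not contained in $E$, with $j\in\{0,1,2\}$ wrong outer neighbors. Between these two neighbors, its line carries at least $2-j$ boundary edges of $E$ and exactly $j$ boundary edges of $E\cup Q$. Segments contained in $E$ cause no change. More than $3w^d/4$ pixels of the hole lie outside $E$, so more than $3w^{d-1}/4$ segments are not contained in $E$. Consequently

$$P(E)-P(E\cup Q)>\tfrac32w^{d-1}-\tfrac12w^{d-1}=w^{d-1}.$$

Since $|Q\setminus E|\le5w^d/4$, Lemma 2(a) yields $t_k>4/(5w)$, a contradiction. □

Now let $1/(3w)\le t\le1$. A lit pixel $i$ of a patch is called *$t$-crowded* in the following cases:

- for $d=1$, if another lit pixel lies within distance $3/t$ of $i$;
- for $d=2$, if for some integer $1\le r\le w$ at least $r/2$ other lit pixels lie within distance $r$ of $i$ in the maximum norm.

This property depends only on the data in the cell of $i$.

**Lemma 4** *If $t_k\ge t$, every lit pixel of a patch that is not $t$-crowded forms a component of $S_k$. The probability that a pixel of a patch is $t$-crowded, given that it is lit, is at most $6\lambda/t+704\lambda$.*

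Proof. Let $d=1$, and let $i$ be lit and not crowded. The two arcs of $r=\lfloor3/t\rfloor>2/t$ pixels adjacent to $i$ are unlit. By Lemma 2(b), $x^{(k)}$ vanishes on them. A union bound shows that the probability of crowding is at most $6\lambda/t$.

Let $d=2$. The part of the cell outside the patch is a union of unlit cubes of side $13w>4/t$. By Lemma 2(b), the component $U$ of $i$ lies in the patch. Suppose that $U\ne\{i\}$, and let $r\in[1,w]$ be the largest distance from $i$ to a pixel of $U$. Then $U$ meets at least $r+1$ lines in one direction and at least one in the other, so $P(U)\ge2r+4$. By Lemma 2(c), $U$ has at least $1+r/2$ lit pixels. Thus $i$ is crowded.

The number of counts at the other pixels within distance $r$ of $i$ is independent of $g_i$ and is Poisson with mean at most $8r^2\lambda$. It reaches $j=\lceil r/2\rceil$ with probability at most $(8er^2\lambda/j)^j\le(88\lambda j)^j$. As $88\lambda w\le1/2$, the sum over $r\le w$ is at most
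$$176\lambda\sum_{j\ge1}j\,2^{1-j}=704\lambda.\qquad\square$$

*Proof of Propositions 1(b) and 2(d).* Take $t=1/(3w)$, and let $Y$ be the number of lit pixels in the patches that are not $t$-crowded. By Lemma 4,

$$\mathbb EY\ge(1-18\lambda w-o(1))M .$$

The contributions of the $J(q-1)$ patches to $Y$ are independent, and each is bounded by a Poisson variable with mean $\lambda w^d$. Hence
$$\operatorname{Var}Y\le M+\frac{M^2}{J(q-1)}=o(M^2).$$
By Chebyshev's inequality, $Y\ge(1-18\lambda w-o(1))M$ with probability tending to one. This event does not depend on $\beta$ or $k$.

If $t_k\le2/(3w)$, Lemma 3 applies. This includes the case $k=1$, $\beta\ge2\sqrt N$. If $t_k>2/(3w)$ and $k\ge2$, then $t_{k-1}\ge t_k/2>t$. Lemmas 4 and 2(d) then give $x^{(k)}_i=g_i\ge1$ at all the $Y$ pixels, so the squared error is at least $(1-\lambda)^2Y$. In either case

$$\|x^{(k)}-x^*\|^2\ge M\min\Big\{\frac{A^2}{16\lambda(q-1)},\ 1-18\lambda w-o(1)\Big\}.\tag{7}$$

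For Object II the minimum is bounded below by a positive constant. This proves Proposition 2(d).

For Object I the first entry of the minimum tends to infinity and the second to one. Moreover, $\|g-x^*\|^2$ has mean
$$x^*(G)=M+(3^d-1)AJw^d=(1+O(1/\ell))M$$
and variance $\sum_i(x_i^*+2x_i^{*2})=o(M^2)$. Therefore

$$\|g-x^*\|^2/M\to1\quad\text{in probability},\tag{8}$$

and Proposition 1(b) follows from (7). □

### 3.3. Behavior of the variational solution with a tuned parameter

*Proof of Proposition 1(a).* We take Object I and $\beta=\beta_*=\sqrt w$, write $x=x^{(1)}$, and work on $\mathcal G$.

Every pixel with $x^*_i=0$ lies in a cube of side $w>2d\beta$ on which $x^*$ vanishes. By Lemma 2(b), $x$ is zero outside the frames and the patches.

We next show that

$$x\le x^*+K/\beta.\tag{9}$$

Fix a frame or a patch, let $a$ be its intensity, and put $s=a+K/\beta$. Let $F$ be its intersection with $\{x>s\}$. No edge joins $F$ to the rest of this level set, so Lemma 2(e) gives $\Phi_s(F)\le0$. Apply (4) with $\theta=\beta s\ge K$ and $\nu\le P(F)/2$. Since $a\le s$,

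$$\beta sP(F)+s|F|\le g(F)\le a|F|+\beta sP(F)+\frac K{4\beta}|F| .$$

Thus $F$ is empty, which proves (9).

*The patches.* By Lemma 4 with $t=1/\beta$, in a component of $S_1$ that lies in a patch and has more than one pixel, every lit pixel is crowded. By Lemma 2(c), a component has at most $4\beta$ unlit pixels for each lit one. The number of pixels of $S_1$ in the patches is therefore at most

$$X=\#\{\text{lit pixels in the patches}\}+4\beta\,\#\{\text{crowded pixels}\}.$$

As $\lambda\beta^2\le1$, Lemma 4 gives $\mathbb EX\le CM$. By (9), the squared error on the patches is at most $\lambda M+K^2X/w$.

*The frames.* Each frame is the union of $3^d-1$ cubes of side $w$. Fix one of them, $Q$. For $u>0$ put $s=A-u$, $E=\{x>s\}$ and $Z_u=Q\setminus E$. Assume that

$$u_0:=16A/\sqrt w\le u\le A/2 .$$

The inequality $\Phi_s(E)\le\Phi_s(E\cup Q)$ reads

$$u|Z_u|\le\beta s\,\big(P(E\cup Q)-P(E)\big)-\xi(Z_u).\tag{10}$$

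Call a maximal interval of $Z_u$ *interior* if it contains no end of its segment, and let $m$ be the number of interior intervals. Adding to $E$ a segment contained in $Z_u$ creates at most two boundary edges on its line. Adding any other segment does not increase their number, and in a row it removes two for each interior interval. Hence

$$P(E\cup Q)-P(E)\le\frac{2d}w|Z_u|-2m .$$

An interior interval $I$ has $|\xi(I)|\le\sqrt{KAw}+K\le\beta A\le2\beta s$. There are at most $2w^{d-1}$ other intervals. By (4) with $\theta=KA/u$, their total noise is at most $u|Z_u|/4+3KAw^{d-1}/u$ in absolute value. Finally, $2d\beta s/w\le u/4$. Substituting these bounds in (10) gives

$$|Z_u|\le6KAw^{d-1}/u^2 .$$

For $u<u_0$ we use $|Z_u|\le w^d$, and for $u>A/2$ we use $|Z_u|\le|Z_{A/2}|$. Then

$$\sum_{i\in Q}(A-x_i)_+^2=\int_0^A2u|Z_u|\,du\le C\,(A^2+KA\log w)\,w^{d-1}\le C\ell^4w^{d-1}.$$

By (9), the positive errors on $Q$ contribute at most $K^2w^{d-1}$.

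Summing over all frames and patches, we have on $\mathcal G$

$$\|x-x^*\|^2\le C\ell^4N^{d-1}+\lambda M+K^2X/w .$$

The right-hand side has mean at most $C\ell^4M/\sqrt N$. Markov's inequality and (8) complete the proof. □

## 4. Upper bounds for objects of bounded variation

Throughout this section $0\le x^*\le1$ and the event $\mathcal G$ holds. Parts (a), (b) and (c) of Proposition 2 follow from Propositions 3, 4 and 5, with $\beta=\beta_0$, $t_k\in[N^{-1/2},2N^{-1/2}]$ and $t_k\in[1/\beta_0,2/\beta_0]$ respectively.

### 4.1. The variational solution

**Proposition 3** *If $K\le\beta\le\sqrt N$, then*
$$\|x^{(1)}-x^*\|^2\le C\big(\beta\,TV(x^*)+K^2n/\beta^2\big).$$

Proof. Write $x=x^{(1)}$. By (6) with $\theta=\beta$, we have $g(F)\le2|F|+\beta P(F)$ for all $F$. So $\Phi_3(F)>0$ for nonempty $F$, and Lemma 2(e) gives $x\le3$.

Let $s_0=K/\beta$ and $s\in[s_0,3]$. Put $E=\{x>s\}$, $E^*=\{x^*>s\}$, $F_+=E\setminus E^*$, $F_-=E^*\setminus E$, $F_s=F_+\cup F_-$ and

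$$W(s)=\sum_{i\in F_s}|x^*_i-s| .$$

The inequality $\Phi_s(E)\le\Phi_s(E^*)$ is

$$W(s)+\beta sP(E)\le\beta sP(E^*)+\xi(F_+)-\xi(F_-).$$

We have $P(F_+)+P(F_-)=TV(1_E-1_{E^*})\le P(E)+P(E^*)$ and $x^*(F_s)\le s|F_s|+W(s)$. By (4) and (5) with $\theta=\beta s\ge K$,

$$\xi(F_+)-\xi(F_-)\le\beta s\big(P(E)+P(E^*)\big)+\Big(\frac{2\beta s}N+\frac K{4\beta}\Big)|F_s|+\frac14W(s).$$

The set $E^*$ is empty for $s\ge1$, and $2\beta s/N\le6/\beta$. Thus

$$\tfrac34W(s)\le2\beta P(E^*)+\frac K\beta|F_s| .$$

Let $\delta=\max(x,s_0)-\max(x^*,s_0)$. On $[s_0,3]$ the integral of $|F_s|$ is $\|\delta\|_1$ and that of $W$ is at least $\|\delta\|^2/2$. Therefore

$$\tfrac38\|\delta\|^2\le2\beta\,TV(x^*)+\frac K\beta\sqrt n\,\|\delta\| .$$

This gives the stated bound for $\delta$, which differs from $x-x^*$ by at most $s_0$ at each pixel. □

### 4.2. Overestimated regularization parameter: general objects

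The property that delays the opening of holes also limits the complexity of the iterates. This gives the bound that matches Proposition 2(d). We will use the elementary inequality

$$y-z-z\log\frac yz\ \ge\ \frac{(y-z)^2}{2\max(y,z)}\qquad(y,z>0).\tag{11}$$

**Proposition 4** *If $t=t_k\in[1/N,1]$, then*
$$\|x^{(k)}-x^*\|^2\le CK^3B,\qquad B=TV(x^*)/t+tn .$$

Proof. Write $x=x^{(k)}$. By Lemma 1(d), $x\le\max g\le3K$.

Let $r=\lceil1/t\rceil$. Divide $\mathbb Z/N\mathbb Z$ into arcs with lengths in $[r,2r)$, and divide $G$ into the products of these arcs, called boxes. Let $\bar x$ be obtained by averaging $x^*$ on each box.

This averaging can be done one direction at a time. It does not increase the variation along that direction, because each average lies between the extreme values on its arc. By convexity, it does not increase the variation in the other direction either. Each such step moves the image by at most $2r\,TV(x^*)$ in the 1-norm. Hence $z=\bar x+t$ satisfies

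$$t\le z\le2,\qquad TV(z)\le TV(x^*),\qquad\|x^*-z\|_1\le CB .$$

Define

$$\varphi_i=\log\frac{x_i+z_i}{2z_i}\in[-\log2,\,K],\qquad\Lambda=\sum_iz_i\,(e^{\varphi_i}-1-\varphi_i).$$

Taylor's formula, and (11) with $y=(x_i+z_i)/2$, give

$$\Lambda\ge\tfrac14\sum_iz_i\varphi_i^2,\qquad\Lambda\ge\frac{\|x-z\|^2}{24K}.\tag{12}$$

Since $x_i/z_i\le e^{2\varphi_i}$ and $x_i-z_i=2z_i(e^{\varphi_i}-1)$, we have $f_0(x)-f_0(z)\ge2\Lambda-2\langle g-z,\varphi\rangle$. By (3),

$$\Lambda\le\langle\xi,\varphi\rangle+CKB.\tag{13}$$

For $s>0$ let $F_s^\pm=\{\pm\varphi>s\}$. On each box $z$ is constant. There each of these sets is empty, or coincides with a set $\{x>\sigma\}$, $\sigma\ge0$, or with the complement of such a set. A box $Q$ has $P(Q)\le2dt|Q|$, so Lemma 2(a) gives

$$P(F_s^\pm)\le\sum_Q\big(2P(Q)+t|Q|\big)\le9tn .$$

By (5), we may take $\nu\le6tn$ for each $F_s^\pm$. Now

$$\langle\xi,\varphi\rangle=\int_0^K\big(\xi(F^+_s)-\xi(F^-_s)\big)\,ds .$$

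By (4) with $\theta=K$, the range $s\le t$ contributes at most $CKtn$. For $s>t$ we take $\theta=K/s$ and obtain

$$|\xi(F_s^\pm)|\le\frac s4\,x^*(F_s^\pm)+6Ktn\Big(1+\frac1s\Big).$$

Integrating, and then using $|\varphi|\le K$ and (12), we find

$$\langle\xi,\varphi\rangle\le\tfrac18\sum_ix^*_i\varphi_i^2+CK^2tn\le\tfrac12\Lambda+CK^2B .$$

With (13), this gives $\Lambda\le CK^2B$. The claim follows from (12) and $\|z-x^*\|^2\le2\|z-x^*\|_1$. □

### 4.3. Overestimated regularization parameter: objects bounded away from zero

For these objects the term $tn$ in Proposition 4 improves to $t^2n$. The iteration then satisfies the bound of Proposition 3 with $\beta$ replaced by $\beta/k$.

**Proposition 5** *Let $x^*\ge\kappa>0$. There are constants $c_\kappa,C_\kappa>0$ such that, if $N^{-1/2}\le t=t_k\le c_\kappa/K$, then*
$$\|x^{(k)}-x^*\|^2\le C_\kappa\big(TV(x^*)/t+K^2t^2n\big).$$

Proof. In this proof the constants depend on $\kappa$, and we require $c_\kappa\le\kappa^2/32$. Then $\theta=4K/\kappa$ is admissible in (6), so

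$$|\xi(F)|\le\frac{4K}\kappa P(F)+\frac\kappa4|F|\quad\text{for all }F.\tag{14}$$

We first show that $\kappa/2\le x^{(l)}\le2$ for all $l\le k$. Let $T$ be the set where $x^{(l)}$ is minimal. Subgradients of $TV$ have sum zero. Lemma 1(a), applied to $G\setminus T$, therefore gives
$$p^{(l)}(T)=-P(T)\le p^{(l-1)}(T).$$
By Lemma 1(c), $P(T)\le t|T|$, and (14) gives $g(T)\ge\kappa|T|/2$. In particular $T$ has a lit pixel, so $x^{(l)}>0$. Summing (2) over $T$ yields $\min x^{(l)}\ge g(T)/|T|\ge\kappa/2$.

It follows that

$$p^{(j)}=\frac1\beta\sum_{l\le j}\frac{g-x^{(l)}}{x^{(l)}}\le\frac{2t}\kappa\,g\qquad(j\le k).\tag{15}$$

On the set $T'$ where $x^{(j)}$ is maximal we thus have $P(T')\le(2t/\kappa)g(T')$. By (14), $g(T')\le\frac54|T'|+\frac14g(T')$. Lemma 1(d) gives $x^{(j)}\le2$.

Now let $\theta\in[K,\sqrt N]$, and put

$$V^*=TV(x^*),\qquad V=V^*+\max_{l\le k}TV(x^{(l)}),\qquad R=\theta V+K^2n/\theta^2,\qquad e_l=\|x^{(l)}-x^*\| .$$

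All the images involved take values in $[\kappa/2,2]$, where logarithms and quotients are Lipschitz. From (3) with $z=x^*$, (11) and (6),

$$\tfrac14e_l^2\le\frac{V^*}{t_l}+\Big\langle\xi,\log\frac{x^{(l)}}{x^*}\Big\rangle\le\frac{V^*}{t_l}+C\big(R+\sqrt R\,e_l\big).$$

Consequently,

$$e_l^2\le C\,(R+V^*/t_l)\le C\,\frac jl\,(R+V^*/t_j)\qquad(l\le j\le k).\tag{16}$$

By (15), (6) and (16), for every $j\le k$,

$$\begin{aligned}TV(x^{(j)})-V^*&\le\langle p^{(j)},x^{(j)}-x^*\rangle=\frac1\beta\sum_{l\le j}\Big\langle\xi+x^*-x^{(l)},\frac{x^{(j)}-x^*}{x^{(l)}}\Big\rangle\\&\le\frac C\beta\sum_{l\le j}\big(R+\sqrt R\,e_j+e_le_j\big)\le C\,(t_jR+V^*),\end{aligned}$$

where we used $\sum_{l\le j}\sqrt{j/l}\le2j$. Hence $V\le C_1(V^*+tR)$, with $C_1\ge1$ independent of $\theta$.

We choose $\theta=1/(2C_1t)$, which is admissible once $c_\kappa\le1/(2C_1)$. The term $C_1t\theta V=V/2$ can then be absorbed, and $V\le C(V^*+K^2t^3n)$. Thus $R\le C(V^*/t+K^2t^2n)$, and (16) with $l=j=k$ concludes the proof. □

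## 5. Conclusions

For Poisson denoising with the Total Variation considered here, the Bregman iteration is not in general a substitute for tuning the regularization parameter. On some objects the variational solution gains a factor $N^{1/2-o(1)}$ over the data, while the later iterates asymptotically gain nothing. Over $\mathcal B_N$, the best worst-case exponent of the later iterates is exactly $1/2$, whereas the variational solution achieves $2/3$.

The design of an outer stopping criterion is left open in [1]. Our lower bounds hold along the whole sequence, so no such criterion can remove this loss. For objects bounded away from zero, a suitably stopped iteration attains the exponent $2/3$ for every overestimate of $\beta_0$. This is consistent with the denoising experiment in [1], whose phantom has intensity at least one everywhere.

The separation is asymptotic, and we have not optimized constants or logarithms. We have not proved it for isotropic Total Variation in dimension two, for the hypersurface potential, or for deblurring.
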